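# Rooted Steiner Networks with One Large Requirement

Claude

*Autonomous unpublished manuscript*

**Abstract**

The directed rooted connectivity problem asks for a cheapest subgraph with a prescribed number of disjoint dipaths from a root to each terminal. On acyclic digraphs it is known to be solvable in polynomial time when the total requirement is constant, and APX-hard when two terminals have large requirements. We ask what happens when exactly one requirement is large. For two terminals with requirements $k$ and $1$, we give a formula for the optimum and a polynomial-time algorithm, in every digraph. For requirements $k$ and $2$, with $k$ part of the input, the problem is NP-hard, even on acyclic digraphs with unit costs. Finally, we give a polynomial-time approximation scheme in every digraph, provided that all requirements but one have a constant sum. Thus, unless P = NP, APX-hardness with a fixed number of terminals needs two large requirements. Both algorithms extend to undirected graphs.

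## 1 Introduction

A network design problem with one source and one sink is a minimum cost flow problem, and it is easy however many disjoint paths are required. The difficulty begins when several sinks can share the arcs that are bought. In the *directed rooted connectivity* problem, the input is a digraph $G=(V,E)$ with non-negative arc costs $c$, a root $r$, and terminals $t_0,\dots,t_q$ with positive integer requirements $k_0,\dots,k_q$. We seek a cheapest subgraph that has $k_i$ disjoint $r,t_i$-dipaths for every $i$.

Cheriyan, Laekhanukit, Naves and Vetta [4] studied this problem with few terminals. On acyclic digraphs, they solved it in polynomial time when the total requirement is $O(1)$, and they proved it APX-hard with two terminals. Both requirements in their reduction grow with the input. For two terminals, they also noted that the union of two minimum cost flows is a 2-approximation.

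We study the case between these results: *what if only one terminal has a large requirement?* In other words, a minimum cost flow of arbitrary value has to be chosen so that it also serves a few small terminals cheaply.

The related work that we know of does not reach this case. The algorithm of Feldman and Ruhl [7] is for unit requirements. The hardness results of Liao et al. [10] have a large requirement at every terminal. So does the parameterized hardness result of Feldmann, Mukherjee and van Leeuwen [8] for a root and two terminals in an undirected graph. Chitnis et al. [5] consider $k$ dipaths from $s$ to $t$ together with one dipath from $t$ to $s$, but there the sources differ and the running time is $n^{O(k)}$.

### 1.1 Definitions and notation.

Costs are rational, parallel arcs are allowed, and instances are assumed to be feasible. The optimal value is OPT. We identify a subgraph with its arc set $F$ and write $V(F)$ for the ends of its arcs. For $U\subseteq V$, the set $F[U]$ consists of the arcs of $F$ with both ends in $U$. An arc *crosses* $U$ if exactly one of its ends is in $U$.

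The vector $\partial F\in\mathbb Z^V$ gives the out-degree minus the in-degree of each vertex in $F$. We call $F$ a *$k$-flow* from $s$ to $t$ if $\partial F=k(\chi_s-\chi_t)$, where $\chi_v$ is the unit vector of $v$. Deleting a dicycle does not change $\partial F$, and an acyclic $k$-flow is a union of $k$ arc disjoint $s,t$-dipaths.

The *residual digraph* of $F$ is obtained from $G$ by reversing the arcs of $F$. To *flip* a dipath or dicycle of this digraph is to add its forward arcs to $F$ and delete its reversed arcs from $F$.

We describe our algorithms for arc disjoint dipaths. Two standard reductions, which preserve the optimum and the requirements, cover the other versions.

- Replace an undirected edge $uv$ by a new arc $(x,y)$ of the same cost, together with zero-cost arcs $(u,x),(v,x),(y,u),(y,v)$.
- For openly disjoint paths, split each vertex $v$ into a zero-cost arc $(v^-,v^+)$, and use the root $r^+$ and the terminals $t_i^-$.

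### 1.2 Summary of our results.

Throughout, $k_0$ is part of the input. With two terminals, the exact problem changes character between $k_1=1$ and $k_1=2$.

**Theorem 1.** *The directed rooted connectivity problem with two terminals and $k_1=1$ can be solved in polynomial time.*

**Theorem 2.** *For every fixed $k_1\ge 2$, the directed rooted connectivity problem with two terminals is NP-hard, even on acyclic digraphs with unit costs.*

Since the costs are all one, Theorem 2 also excludes a fully polynomial approximation scheme unless P = NP. The next result is therefore the best kind of approximation that one can expect.

**Theorem 3.** *For every fixed $K$ and $\varepsilon>0$, there is a polynomial-time $(1+\varepsilon)$-approximation algorithm for the directed rooted connectivity problem with $k_1+\dots+k_q\le K$.*

The three theorems hold both for arc disjoint and for openly disjoint dipaths. Theorems 1 and 3 also hold in undirected graphs.

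Together with [4] and a simple observation (Proposition 5), they classify the problem on acyclic digraphs with a fixed number of terminals. Let $k_0\ge k_1\ge\dots\ge k_q$.

| Requirements | Complexity on acyclic digraphs | Source |
|---|---|---|
| $k_0$ constant | polynomial | [4] |
| $k_0$ unbounded, $k_1=1$ | polynomial | Theorem 1, Proposition 5 |
| $k_0$ unbounded, $k_1\ge2$ constant | NP-hard, has an approximation scheme | Theorems 2 and 3 |
| $k_0,k_1$ unbounded | APX-hard | [4] |

We do not settle the exact complexity of two cases with one large requirement. One is that of several unit terminals in a digraph with dicycles. The other is that of undirected graphs, beyond Theorem 1.

### 1.3 Our techniques.

The obstacle in Theorem 1 is that a cheapest flow through a given vertex may visit it on a dicycle that the root cannot reach. We show that this is harmless when the change to a minimum cost flow is a closed walk that touches that flow.

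In Theorem 2, dipaths compete for arcs, as in the two-commodity reduction of Even, Itai and Shamir [6]. Here, however, the competing dipaths belong to one flow, so nothing prescribes how their ends are paired. We use the costs to make the flow simulate a circuit of controlled exchanges (Fredkin gates [9]). The circuit runs forwards and then backwards, following Bennett [2], and the small terminal tests the resulting permutation.

For Theorem 3, we find a ball around the root inside which the small terminals spend almost nothing, and which a near-optimal solution crosses only $O(1)$ times. Inside the ball, the flows can be computed separately. Outside it, the total requirement is constant.

The outside problem may have dicycles and several sources. We know of no published algorithm for it, so Section 4 supplies one. That section borrows from recent work on directed disjoint shortest paths [3, 11] (see also [1]) the idea of placing the vertices in a space of fixed dimension and decomposing the solution there. In those papers the coordinates are known distances, whereas ours depend on the unknown solution.

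## 2 Exact solution with two terminals

This section proves Theorems 1 and 2. We write $k=k_0$, and all $k$-flows go from $r$ to $t_0$.

### 2.1 Requirements $k$ and 1.

**Theorem 1.** *The directed rooted connectivity problem with two terminals and $k_1=1$ can be solved in polynomial time.*

Let $F^*$ be an acyclic $k$-flow of minimum cost. In its residual digraph $R$, give length $c_e$ to forward arcs and $-c_e$ to reversed arcs. Every closed walk $W$ of $R$ has length $\ell(W)\ge0$. Let $d_R$ and $d$ denote distances in $R$ and $G$. The theorem follows from the next lemma.

**Lemma 4.** *We have*
$$\mathrm{OPT}=c(F^*)+\min_{u\in V(F^*),\ v\in V}\big(d_R(u,v)+d_R(v,u)+d(v,t_1)\big),$$
*and a solution of this cost can be found in polynomial time.*

*Proof.* An optimal solution contains an acyclic $k$-flow $F$ and an $r,t_1$-dipath. Let $v$ be the last vertex of this dipath in $V(F)$. Then $\mathrm{OPT}\ge c(F)+d(v,t_1)$.

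The arcs of $F\setminus F^*$ and the reversed arcs of $F^*\setminus F$ form an Eulerian subgraph of $R$ of length $c(F)-c(F^*)$. Take an $r,v$-dipath in $F$, and let $u$ be its last vertex in $V(F^*)$. Either $u=v$, or $u$ and $v$ lie in one component of the Eulerian subgraph. Every component is a closed walk and has non-negative length. Hence $d_R(u,v)+d_R(v,u)\le c(F)-c(F^*)$, which proves the lower bound.

Conversely, let $W$ be a closed walk of $R$ that meets $V(F^*)$, possibly a single vertex, and let $v$ be on $W$. We construct a solution of cost at most $c(F^*)+\ell(W)+d(v,t_1)$.

If $W$ repeats a vertex $z$, split it at $z$ into closed walks $W_1,W_2$ with fewer arcs, where $v$ is on $W_1$.

- If $W_1$ meets $V(F^*)$, replace $W$ by $W_1$.
- Otherwise $W_1$ is a walk of $G$, so $d(z,t_1)\le\ell(W_1)+d(v,t_1)$. Replace $(W,v)$ by $(W_2,z)$.

Neither step increases the bound. So we may assume that $W$ is a vertex or a dicycle.

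If $v\in V(F^*)$, take $F^*$ and a shortest $v,t_1$-dipath. Otherwise, let $u$ be the last vertex of $V(F^*)$ before $v$ on $W$. Split $W$ into a $u,v$-dipath $P$, which is a dipath of $G$, and a $v,u$-dipath $Q$. If $\ell(Q)\ge0$, take $F^*$, $P$ and a shortest $v,t_1$-dipath.

Suppose that $\ell(Q)<0$. Flipping $Q$ gives an arc set $F'$ with
$$c(F')<c(F^*),\qquad \partial F'=k(\chi_r-\chi_{t_0})+\chi_v-\chi_u .$$
Let $S$ be the set of vertices reachable from $r$ in $F'$. No arc of $F'$ leaves $S$, so the sum of $\partial F'$ over $S$ is at most zero. If $u\notin S$, this forces $t_0\in S$ and $v\notin S$, and no arc of $F'$ enters $S$. Then $F'[S]$ is a $k$-flow cheaper than $F^*$, which is impossible.

Hence $u\in S$. So $F'\cup P$ is a $k$-flow of cost $c(F^*)+\ell(W)$ in which $r$ reaches $v$. Add a shortest $v,t_1$-dipath. ☐

### 2.2 Two related problems.

The undirected problem with two terminals and requirements 2 and 1 is reduced in [4, Section 2.4] to finding a minimum cost cycle through three given vertices. Theorem 1 and the reductions of Section 1.1 solve it directly, with any $k$ in place of 2.

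On acyclic digraphs, several unit terminals are easy to handle.

**Proposition 5.** *For fixed $q$, the problem with $k_1=\dots=k_q=1$ on an acyclic digraph can be solved in polynomial time.*

*Proof.* An optimal solution contains a $k$-flow $F$ and, arc disjoint from it, a branching that reaches $t_1,\dots,t_q$ from a set $B\subseteq V(F)$ with $|B|\le q$. Try every $B$. Compute a cheapest $k$-flow visiting all of $B$, which is a minimum cost flow problem with lower bounds. Also compute a cheapest subgraph that reaches $t_1,\dots,t_q$ from $B$, using [7]. In an acyclic digraph, every vertex of a flow is reachable from $r$ within the flow, so the union is feasible. ☐

### 2.3 NP-hardness for requirements $k$ and 2.

**Theorem 2.** *For every fixed $k_1\ge 2$, the directed rooted connectivity problem with two terminals is NP-hard, even on acyclic digraphs with unit costs.*

We reduce from 3SAT, first for $k_1=2$. Assume that every variable occurs in the formula.

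**The program.** There are *wires* named $0$ and $z$, and three private wires for each clause. The instruction $(g,g';\lambda)$ exchanges the contents of wires $g$ and $g'$ if the literal $\lambda$ is false. For a clause $\lambda_1\vee\lambda_2\vee\lambda_3$ with private wires $g_1,g_2,g_3$, write
$$(0,g_1;\lambda_1),\ (g_1,g_2;\lambda_2),\ (g_2,g_3;\lambda_3),\ (g_1,g_2;\lambda_2),\ (0,g_1;\lambda_1).$$
Let $\Pi$ be the concatenation of these blocks. The whole program is $\Pi$, then an unconditional exchange of $0$ and $z$, then $\Pi$ in reverse order.

**Lemma 6.** *A token that starts on wire $0$ ends on wire $0$ if and only if the assignment does not satisfy the formula.*

*Proof.* A block returns a token from wire $0$ to wire $0$ if its clause is true. Otherwise it leaves the token on $g_3$, where no later block of $\Pi$ moves it. So the token is on wire $0$ after $\Pi$ exactly when every clause is true. In that case it moves to $z$ and stays there. In the other case the middle exchange misses it, and the reversed program returns it to wire $0$. ☐

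**The digraph.** Some arcs are called *discounted*. Start each wire with a discounted arc from $r$ to a new vertex, its *current end*. Then process the instructions in order.

For a conditional instruction on two wires with current ends $a$ and $b$, add a *switch*. It has six new vertices $u,v,a',b',a'',b''$ and the following arcs:

- discounted arcs $(u,v)$, $(a',a'')$, $(b',b'')$;
- ordinary arcs $(a,u)$, $(v,a')$, $(b,b')$, $(a,b')$, $(b,a')$.

If the literal is negative, the wires that ended at $a,b$ now end at $a'',b''$, respectively. If it is positive, they now end at $b'',a''$, respectively. The unconditional exchange just interchanges two current ends. After the last instruction, join each current end to $t_0$.

For each variable $x$, add a vertex $s_x$, a discounted arc $(r,s_x)$ and an arc $(s_x,t_0)$. Let $(u_1,v_1),\dots,(u_m,v_m)$ be the arcs $(u,v)$ of the switches whose literal is $x$ or $\bar x$, in order. Add the *control arcs*
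$$(s_x,u_1),\ (v_1,u_2),\ \dots,\ (v_{m-1},u_m),\ (v_m,t_0).$$

Let $k$ be the out-degree of $r$. Let $y$ and $y'$ be the first and the final current end of wire $0$. Add arcs $(y,t_1)$ and $(y',t_1)$, each of cost 1.

The digraph is acyclic. Number its vertices by consecutive integers $h(\cdot)$ in a topological order. An arc $(i,j)$ with $j\ne t_1$ costs $2(h(j)-h(i))$, minus 1 if it is discounted. All costs are positive integers of polynomial size.

Call a $k$-flow *full* if it contains all discounted arcs.

**Lemma 7.** *Full flows are in bijection with truth assignments. Each consists of $k$ openly disjoint dipaths, and the dipath through $y$ follows the token of Lemma 6.*

*Proof.* Consider a switch in a full flow. Apart from the control arcs, the set $\{a,b,u,v,a',b'\}$ receives exactly two units and emits exactly two. So its entering control arc is used if and only if its leaving control arc is used. Hence each variable has either all or none of its control arcs in the flow. Call the variable true in the first case.

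If the variable is true, the control arcs occupy $(u,v)$. Then $(a,u)$ and $(v,a')$ are unused, and the flow takes $(a,b')$ and $(b,a')$. If it is false, the discounted arc $(u,v)$ must be used by the dipath $a,u,v,a'$, and the flow takes $(b,b')$. In both cases, the two wires are exchanged exactly when the literal is false.

Conversely, these rules turn any assignment into a full flow, with $(s_x,t_0)$ used when $x$ is false. Every internal vertex carries at most one unit. ☐

Let $\Delta$ be the number of discounted arcs, and put $B=2k(h(t_0)-h(r))-\Delta+2$. A $k$-flow costs $2k(h(t_0)-h(r))$ minus the number of its discounted arcs. Every solution contains a $k$-flow and both arcs into $t_1$. As costs are positive, a solution of cost at most $B$ consists of a full flow, these two arcs, and nothing else.

**Completeness:** For a satisfying assignment, $y$ and $y'$ lie on different dipaths of the full flow. Adding the two arcs gives two openly disjoint $r,t_1$-dipaths, at total cost $B$.

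**Soundness:** For any other assignment, $y$ and $y'$ lie on the same dipath. The dipaths are openly disjoint and $t_0$ has no outgoing arc. So deleting the first arc of that dipath separates $t_1$ from $r$. Thus an unsatisfiable formula has no solution of cost at most $B$.

For $k_1>2$, add $k_1-2$ private $r,t_1$-dipaths, all of which must be bought. Finally, subdivide the arcs to obtain unit costs. This proves Theorem 2. ☐

## 3 An approximation scheme with one large requirement

This section proves the following result.

**Theorem 3.** *For every fixed $K$ and $\varepsilon>0$, there is a polynomial-time $(1+\varepsilon)$-approximation algorithm for the directed rooted connectivity problem with $k_1+\dots+k_q\le K$.*

We use the following subroutine, whose proof is in Section 4.

**Lemma 8.** *Fix $D$. Given a digraph with non-negative costs and triples $(s_i,t_i,k_i)$ with $\sum_i k_i\le D$, one can find in polynomial time a cheapest arc set that contains a $k_i$-flow from $s_i$ to $t_i$ for every $i$.*

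The lemma also applies when we are given integer vectors $\beta_i$ of constant total $\ell_1$-norm, and require a subset $F_i$ with $\partial F_i=\beta_i$ for each $i$. It suffices to attach a private source and sink for each $i$ by zero-cost arcs.

### 3.1 Residual balls.

For each vector $\beta$ of the form $\partial F$, fix a cheapest arc set $F_\beta$ with $\partial F_\beta=\beta$, chosen acyclic. Let $G_\beta$ be its residual digraph, with length $c_e$ on forward arcs and length **zero** on reversed arcs.

A *ball of order $s$* is a set of the form
$$\{v:\mathrm{dist}_{G_\beta}(S,v)\le\theta\}\quad\text{or}\quad\{v:\mathrm{dist}_{G_\beta}(v,S)\le\theta\},$$
where $\|\beta\|_1\le s$ and $|S|\le s$. For fixed $s$, all such balls can be listed in polynomial time.

**Lemma 9.** *Let $X,Y\subseteq V$ be disjoint, let $h$ be a positive integer, and let $\eta>0$. Suppose that any $h$ arc disjoint $X,Y$-dipaths have total cost at least $h\eta$. Then there is $\beta$ with $\|\beta\|_1\le 2h$ such that:*

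1. *for some $p<h$, the set $F_\beta$ is a cheapest union of $p$ arc disjoint $X,Y$-dipaths;*
2. *$\mathrm{dist}_{G_\beta}(X,Y)\ge\eta$;*
3. *for any $S\subseteq X$, $J\subseteq E$ and $0\le\eta'<\eta$, there is $\theta\in[\eta',\eta)$ such that at most $h+c(J)/(\eta-\eta')$ arcs of $J$ leave $\{v:\mathrm{dist}_{G_\beta}(S,v)\le\theta\}$.*

*Proof.* Let $\gamma_p\in[0,\infty]$ be the minimum cost of $p$ arc disjoint $X,Y$-dipaths. Take the least $p\ge0$ with $\gamma_{p+1}\ge(p+1)\eta$. Then $p<h$ and $\gamma_p\le p\eta$. Let $\beta=\partial F$, where $F$ attains $\gamma_p$. This gives (1).

Flipping an $X,Y$-dipath of $G_\beta$ of length less than $\eta$ would give $p+1$ arc disjoint dipaths of cost less than $(p+1)\eta$. This gives (2).

No arc of $F_\beta$ enters the ball in (3), because its reverse has length zero. So at most $p$ arcs of $F_\beta$ leave the ball. For uniformly random $\theta$, any other arc $e$ leaves it with probability at most $c_e/(\eta-\eta')$. ☐

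### 3.2 A near-optimal solution with a sparse cut.

Assume that $\varepsilon\le1$. Assume also that $\mathrm{OPT}>0$, since otherwise the zero-cost arcs form a solution. Put $\lambda=\varepsilon/K$ and $\alpha=\varepsilon\,\mathrm{OPT}/K$.

Choose $k_i$-flows $F_i$ from $r$ to $t_i$, for $i=0,\dots,q$, that minimize
$$\Psi=c(F_0\cup\dots\cup F_q)+\lambda\sum_{i=1}^q c(F_i).$$
We may take each $F_i$ acyclic. Let $H$ be their union. Comparing with an optimal solution gives $c(H)\le(1+\varepsilon)\mathrm{OPT}$.

For $i\ge1$, split $F_i$ into $k_i$ dipaths. Let $Y_i$ consist of the vertices $v$ such that one of these dipaths has an $r,v$-prefix of cost more than $\alpha$. Let $Y=Y_1\cup\dots\cup Y_q$. The next lemma says that the root has few cheap routes to $Y$.

**Lemma 10.** *Any $K+1$ arc disjoint $r,Y$-dipaths have total cost at least $\lambda\alpha/2$.*

*Proof.* For some $i\ge1$, at least $k_i+1$ of the dipaths end in $Y_i$. Let $Z$ be their union.

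In the residual digraph of $F_i$, give length $(1+\lambda)c_e$ to forward arcs and $-\lambda c_e$ to reversed arcs. Flipping a dicycle increases $\Psi$ by at most its length. So every closed walk has non-negative length.

Let $S$ be the set reachable from $r$ by arcs of $Z\setminus F_i$ and reversed arcs of $F_i$. No arc of $F_i$ enters $S$, so at most $k_i$ arcs of $F_i$ leave it. Every arc of $Z$ that leaves $S$ is in $F_i$. Hence one of the dipaths stays in $S$, and $S$ contains a vertex $v\in Y_i$.

There is therefore a residual $r,v$-dipath of length at most $(1+\lambda)c(Z)$. A reversed prefix leads from $v$ back to $r$ with length less than $-\lambda\alpha$. Thus $(1+\lambda)c(Z)>\lambda\alpha$, and $\lambda\le1$ gives the claim. ☐

Apply Lemma 9 with $X=S=\{r\}$, $h=K+1$, $\eta=\lambda\alpha/(2K+2)$, $\eta'=0$ and $J=H$. We obtain a ball $N$ of order $2K+2$ that contains $r$ and avoids $Y$. The number of arcs of $H$ leaving $N$ is at most
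$$K+1+\frac{2\,\mathrm{OPT}}{\eta}\ \le\ \tau:=\frac{10K^3}{\varepsilon^2}.$$

The ball has two useful properties.

- **(a)** For every $i\ge0$, at most $2\tau$ arcs of $F_i$ cross $N$, and $k_i\le\tau$ if $t_i\notin N$. Indeed, every flow starts in $N$, so it enters $N$ no more often than it leaves. This is where the common root is needed.
- **(b)** $\sum_{i\ge1}c(F_i[N])\le K\alpha=\varepsilon\,\mathrm{OPT}$. Indeed, $N$ avoids $Y$, so on each of the at most $K$ dipaths, the arcs inside $N$ belong to a prefix of cost at most $\alpha$.

### 3.3 The algorithm.

Try every ball $N$ of order $2K+2$, and all sets $X_0,\dots,X_q$ of at most $2\tau$ arcs crossing $N$. Put $\beta_i=k_i(\chi_r-\chi_{t_i})-\partial X_i$. Discard the guess if some $\beta_i$ has $\ell_1$-norm more than $3\tau$ on $V\setminus N$. Otherwise do the following.

1. In $G[N]$, compute separately for each $i$ a cheapest arc set $F$ with $\partial F=\beta_i|_N$. This is a minimum cost flow problem.
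2. In $G[V\setminus N]$, use Lemma 8 to compute a cheapest arc set that contains, for each $i$, a subset $F$ with $\partial F=\beta_i|_{V\setminus N}$.
3. If all these problems are feasible, take the union of their solutions with $X_0,\dots,X_q$.

Return the cheapest union found. For fixed $K$ and $\varepsilon$, this takes polynomial time. Every union is feasible, since for each $i$ the three parts are arc disjoint and form a $k_i$-flow.

Consider the ball of Section 3.2, and let $X_i$ consist of the arcs of $F_i$ crossing it. By (a), this guess is tried and is not discarded. By (b), its cost is at most
$$c(F_0[N])+\varepsilon\,\mathrm{OPT}+c\Big(\bigcup_i X_i\Big)+c(H[V\setminus N])\ \le\ c(H)+\varepsilon\,\mathrm{OPT}\ \le\ (1+2\varepsilon)\mathrm{OPT}.$$
Replacing $\varepsilon$ by $\varepsilon/2$ proves Theorem 3. ☐

## 4 The subroutine for constant total requirement

This section proves Lemma 8. We assume that $\sum_ik_i=D$, and a *constant* is a number that depends only on $D$.

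Scale the costs to integers. If there are $m$ arcs, replace the cost $c$ of the $j$-th arc by $2^{m+1}c+2^j$. Now costs are positive, distinct arc sets have distinct costs, and the unique optimal solution $H$ is also optimal for the original costs.

### 4.1 An embedding of the optimal solution.

Fix acyclic $k_i$-flows $F_i\subseteq H$, and split them into dipaths $P_1,\dots,P_D$. Their union is $H$.

Let $R_i$ be the residual digraph of $F_i$, in which the arcs of $H$, reversed or not, have length zero and every other arc has length $c_e$. Let $d_i$ denote distance in $R_i$. If $P_\ell$ belongs to $F_i$, the *price* of its subpath from $u$ to $v$ is $d_i(u,v)$.

**Lemma 11.** *Let $A\subseteq H$. For each $\ell$, take a family of subpaths of $P_\ell$ that covers $A\cap P_\ell$. Then $c(A)$ is at most $2^D$ times the total price of these subpaths.*

*Proof.* We may assume that the prices are finite. Choose dipaths attaining them, and let $Z$ be the set of their arcs outside $H$. It suffices to show that $c(A)\le2^Dc(Z)$.

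Let $S$ contain $s_i$ but not $t_i$, and let $e\in A$ leave $S$. We claim that at least $k_i+1$ arcs of $H\cup Z$ leave $S$. This is clear if $e\notin F_i$.

Otherwise $e$ lies on a chosen $u,v$-subpath of a dipath of $F_i$. In $R_i$, walk from the tail of $e$ back to $u$, then along the chosen dipath to $v$, then back to the head of $e$. This walk leaves $S$. So either an arc of $(H\cup Z)\setminus F_i$ leaves $S$, or an arc of $F_i$ enters $S$. Both cases give the claim.

Hence $H\cup Z$ carries a fractional flow of value $k_i$ with capacity $k_i/(k_i+1)$ on $A$ and capacity 1 elsewhere. Write it as a convex combination of $k_i$-flows, and sample one of them, independently for each $i$. An arc of $A$ is missed by all the samples with probability at least $\prod_i(k_i+1)^{-1}\ge2^{-D}$. The union of the samples is feasible, so $c(H)\le c(H)+c(Z)-2^{-D}c(A)$. ☐

**Lemma 12.** *Let $\mu=2^{D+1}$. There is a map $\varphi:V\to\mathbb R^D$ such that:*

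- **(E1)** *$\varphi_\ell(v)-\varphi_\ell(u)\le c_e$ for every $\ell$ and every arc $e=(u,v)\notin H$;*
- **(E2)** *for every $\ell$ and $\theta$, at most $D$ arcs of $H$ leave the level set $\{v:\varphi_\ell(v)\le\theta\}$;*
- **(E3)** *$c_e\le\mu\|\varphi(v)-\varphi(u)\|_1$ for every arc $e=(u,v)\in H$.*

*Proof.* Let $\mathcal Z_\ell$ be the set of non-negative vectors on $H$ that vanish outside $P_\ell$ and whose sum on each subpath of $P_\ell$ is at most its price. We first show that $c|_H/\mu\in\mathcal Z_1+\dots+\mathcal Z_D$.

Suppose not. Then there is a rational vector $y$ with
$$\sum_\ell\max_{z\in\mathcal Z_\ell}y\cdot z\ <\ y\cdot c/\mu .$$
The sets $\mathcal Z_\ell$ are down-closed, so we may take $y\ge0$. Apply LP duality, and scale $y$ and the dual solutions to integers. We get multisets of subpaths, of total price less than $y\cdot c/\mu$, such that the $\ell$-th multiset covers each $e\in P_\ell$ at least $y_e$ times.

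From each multiset, repeatedly remove a *layer*: a minimal subfamily that covers the same arcs as the whole remaining family. A layer covers each arc at most twice. So the $j$-th layers satisfy the hypothesis of Lemma 11 for $A_j=\{e:y_e>2j-2\}$. Summing over $j$ gives the contradiction
$$y\cdot c/2\ \le\ \sum_jc(A_j)\ <\ 2^D\,y\cdot c/\mu\ =\ y\cdot c/2 .$$

Write $c|_H/\mu=\sum_\ell z_\ell$ with $z_\ell\in\mathcal Z_\ell$. Let $P_\ell$ belong to $F_i$, and let $\zeta(u)$ be the sum of $z_\ell$ on its prefix ending at $u$. Define
$$\varphi_\ell(v)=\min\Big\{\zeta(t_i),\ \min_{u\in V(P_\ell)}\big(\zeta(u)+d_i(u,v)\big)\Big\}.$$
The price constraints give $\varphi_\ell=\zeta$ on $P_\ell$, and (E3) follows.

Along an arc of $R_i$, the function $\varphi_\ell$ increases by at most the length of the arc. This gives (E1). It also shows that $\varphi_\ell$ never increases along $H\setminus F_i$ and never decreases along $F_i$. So only the dipaths of $F_i$ can leave a level set, each at most once. This gives (E2). ☐

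### 4.2 Approximating cubes by balls.

Distances in $\mathbb R^D$ are in the maximum norm unless stated otherwise. Let $Q(x,\rho)$ be the closed cube with centre $x$ and radius $\rho$, and let $V(x,\rho)=\{v\in V(H):\varphi(v)\in Q(x,\rho)\}$.

By (E2), each $P_\ell$ enters any level set at most $D+1$ times. So at most $3D^2$ arcs of $H$ cross a level set. Put $a=6D^3$ and $\sigma=D(a+1)$. Every set $X=V(x,\rho)$ has the following properties.

- **(C1)** At most $a$ arcs of $H$ cross $X$, since a cube has $2D$ faces.
- **(C2)** The arcs of $H[X]$ have total $\ell_1$-length at most $a\rho$ under $\varphi$, by integrating the crossing bound in each coordinate. Hence $c(H[X])\le\mu a\rho$.
- **(C3)** The dipaths $P_\ell$ have at most $\sigma$ maximal subpaths inside $X$, counting single vertices. We call these the *strands* of $X$. They cover $X$ and $H[X]$, and each arc is on at most $D$ of them.
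- **(C4)** A subset of $\varphi(X)$ whose points are pairwise more than $\delta$ apart has size at most $\sigma+Da\rho/\delta$. This follows from (C2) by walking along the strands.

The algorithm does not know $\varphi$, but it can imitate a cube using balls. Put $\nu=2D+48\mu a+a$ and $w=a+2D((D+1)\nu+\sigma)$.

**Lemma 13.** *Let $X=V(x,\rho)$ be non-empty, let $X'=V(x,\rho+\eta)$ with $\eta>0$, and suppose that $c(H[X'\setminus X])\le12\mu a\eta$. Then there is an intersection $N$ of $2D$ balls of order $4D+\sigma+4D\mu a\rho/\eta$ such that $X\subseteq N\cap V(H)\subseteq X'$ and at most $w$ arcs of $H$ cross $N$.*

*Proof.* Fix $\ell$, and let $Y=\{v\in V:\varphi_\ell(v)>x_\ell+\rho+\eta\}$. Truncate $\varphi_\ell$ to the interval $[x_\ell+\rho,\ x_\ell+\rho+\eta]$. The truncated function rises by $\eta$ along every $X,Y$-dipath. By (E2), its increases on all the arcs of $H$ sum to at most $D\eta$. By (E1), any $2D$ arc disjoint $X,Y$-dipaths therefore cost at least $D\eta$.

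Lemma 9 gives $\beta$ with $\|\beta\|_1\le4D$ and $\mathrm{dist}_{G_\beta}(X,Y)\ge\eta/2$. No arc of $F_\beta$ has its head in $X$, since otherwise one of its dipaths could be shortened. So the arcs of $H[X]$ are forward arcs of $G_\beta$.

On each strand of $X$, select the first vertex. Then select each vertex at which the cost since the previous selection exceeds $\eta/4$. The selected set $S$ has size at most $\sigma+4D\mu a\rho/\eta$, and every vertex of $X$ is within distance $\eta/4$ from $S$.

Apply Lemma 9(3) with $J=H[X'\setminus X]$ and radii in $[\eta/4,\eta/2)$. We get a ball $B\supseteq X$ that avoids $Y$. An arc of $H[X']$ leaving $B$ is in $J$ or crosses $X$, so there are at most $\nu$ such arcs. Each strand of $X'$ enters $B$ at most once more than it leaves. Hence at most $(D+1)\nu+\sigma$ arcs of $H[X']$ cross $B$.

Reversing all arcs and negating $\varphi$ gives a ball for the opposite face of the cube. Let $N$ be the intersection of the $2D$ balls. An arc of $H$ that crosses $N$ either crosses $X'$, or lies in $H[X']$ and crosses one of the balls. ☐

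### 4.3 A hierarchy of cells.

Put $M=w(\sigma+4Da)$ and $\Lambda=25M$. Let $\rho_0$ exceed the diameter of $\varphi(V(H))$, and let $\rho_j=\rho_0/\Lambda^j$. As the *centres of level $j$*, take a maximal subset of $\varphi(V(H))$ whose points are pairwise more than $\rho_j$ apart.

**Lemma 14.** *There is a constant $s$ for which the following choices can be made. For each centre $x$ of each level $j$, choose an intersection $N_{j,x}$ of $2D$ balls of order $s$, crossed by at most $w$ arcs of $H$, with*
$$V(x,\rho_j)\subseteq N_{j,x}\cap V(H)\subseteq V(x,2\rho_j).$$
*For each such crossing arc $(u,v)$, choose a point of $Q(x,2\rho_j)$ on the line segment $\varphi(u)\varphi(v)$, called a pin of level $j$. Then every cube of radius $2\rho_j$ contains at most $2M$ pins of levels at most $j$, counted with multiplicity.*

*Proof.* We proceed by levels, keeping the pins of level $j$ more than $4\rho_{j+1}$ away from all pins of earlier levels.

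The pins of level $j$ in a cube of radius $2\rho_j$ come from centres in a cube of radius $4\rho_j$. By (C4), there are at most $M$ such pins. Two pins of distinct levels below $j$ are more than $4\rho_j$ apart. So the cube contains pins of at most one level below $j$, and hence at most $M$ earlier pins. This gives the bound $2M$.

It remains to make the choice for a centre $x$ of level $j$. Put $\eta=\rho_j/(6M)$, and divide $[\rho_j,2\rho_j)$ into $2M$ intervals of the form $[\rho-\eta,\rho+2\eta)$. At least $M$ of them contain no distance from $x$ to an earlier pin. The corresponding sets $V(x,\rho+\eta)\setminus V(x,\rho)$ are disjoint. By (C2), one of them spans cost at most $2\mu a\rho_j/M=12\mu a\eta$ in $H$.

Apply Lemma 13 to this $\rho$. The order of the balls is constant, since $\rho/\eta\le12M$. The segment of each crossing arc has a point whose distance from $x$ lies in $[\rho,\rho+\eta]$. Take that point as the pin. It is at least $\eta>4\rho_{j+1}$ away from every earlier pin. ☐

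A *cell of level $j$* is a class of vertices of $H$ that agree on membership in all the sets $N_{j',x}$ with $j'\le j$. The only cell of level 0 is $V(H)$.

**Lemma 15.** *There is a constant $b$ such that every cell $C$ of level $j$ has the following properties.*

1. *At most $b$ arcs of $H$ cross $C$.*
2. *$C=U\cap V(H)$, where $U$ is an intersection of at most $b$ sets, each of which is some $N_{j',x}$ or its complement.*
3. *$C$ splits into at most $b$ cells of level $j+1$, and at most $b$ arcs of $H$ join different ones.*

*For large $j$, no cell of level $j$ spans an arc of $H$.*

*Proof.* Some centre $x$ of level $j$ is within $\rho_j$ of a point of $\varphi(C)$. Then $C\subseteq N_{j,x}\cap V(H)\subseteq X:=V(x,2\rho_j)$. The last assertion follows, since by (E3) the ends of an arc of $H$ have distinct images.

An arc of $H[X]$ that joins different cells of level $j$ has a pin of level at most $j$. By convexity, this pin is in $Q(x,2\rho_j)$. So there are at most $2M$ such arcs, and (C1) gives (1).

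Delete these arcs from $H[X]$. By (C3), at most $\sigma+2M$ weak components remain, and each lies in one cell. For each component outside $C$, choose a set of level at most $j$, or its complement, that contains $C$ and avoids the component. Intersecting these sets with $N_{j,x}$ gives (2).

Pins of level $j+1$ in $Q(x,2\rho_j)$ come from centres in $Q(x,4\rho_j)$. By (C4), there are at most $M'=w(\sigma+4Da\Lambda)$ such pins. So at most $M'$ arcs join different subcells of $C$, and there are at most $\sigma+2M+M'$ subcells. This gives (3). ☐

### 4.4 The dynamic program.

A *region* is an intersection of at most $b$ sets, each of which is an intersection of $2D$ balls of order $s$ or the complement of one. In particular, $V$ is a region. A *state* consists of a region $U$ and, for each $i$, an integer vector $\beta_i$ with $\|\beta_i\|_1\le b+2D$. There are polynomially many states.

An arc set $J\subseteq E[U]$ is *valid* for the state if, for each $i$, it has a subset $J_i$ with $\partial J_i=\beta_i$. This can be tested by maximum flow.

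For each state, we store the cheapest valid set found so far. The algorithm runs $|V|$ rounds. In each round, it forms every union of at most $b$ stored sets and at most $b$ further arcs, and tests the union against every state.

Let $C$ be a cell, let $U$ be any region with $U\cap V(H)=C$, and let $\beta_i=\partial(F_i[C])$. By Lemma 15, such a region exists and these data form a state. We claim that this state stores $H[C]$ from round $|C|$ on.

First, $H[C]$ is the unique cheapest valid set. Indeed, let $J$ be valid. Every arc of $F_i\setminus F_i[C]$ has an end outside $U$, so it is not in $J$. Thus $(F_i\setminus F_i[C])\cup J_i$ is a $k_i$-flow, and $(H\setminus H[C])\cup J$ is feasible. Hence $c(J)\ge c(H[C])$, with equality only if $J=H[C]$.

Second, $H[C]$ is formed within $|C|$ rounds. If it is empty, it is formed in round 1. Otherwise, consider the last level at which $C$ is a cell. By Lemma 15(3), $H[C]$ is the union of at most $b$ arcs and at most $b$ sets $H[C']$, where each $C'$ is a smaller cell. These sets are already stored, by induction.

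Taking $C=V(H)$ and $U=V$ shows that the state with region $V$ and vectors $k_i(\chi_{s_i}-\chi_{t_i})$ ends by storing $H$. This proves Lemma 8. ☐
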